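# When Does Multi-group Learning Reduce to Empirical Risk Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-group learning asks for one predictor that competes with the best benchmark hypothesis on each of many overlapping groups. Known oracle-based algorithms either train a hypothesis on every relevant group or assume an oracle that optimizes over groups and hypotheses jointly. We determine when ordinary empirical risk minimization (ERM) over the hypotheses is enough. A family of groups admits a polynomial-time multi-group learner with an ERM oracle if and only if the family is agnostically learnable in polynomial time from statistical queries and unlabeled data. Up to polynomial factors, the number of samples and oracle calls is the dimension needed to approximate the groups linearly in $L_1$. In particular, separate oracles for groups and hypotheses can be exponentially weaker than a joint oracle, which answers a question of Okoroafor (2026). For conjunctions of $m$ binary attributes, a polynomial sample size forces $2^{\Omega(m)}$ oracle calls, and the optimal cost of learners that only reweight their data is $2^{\tilde\Theta(\sqrt m)}$.

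## 1 Introduction

A predictor with low overall error can still serve parts of a population badly. Multi-group learning (Rothblum and Yona, 2021) guards against this. Given a family of groups $\mathcal G$ and a benchmark class $\mathcal H$, it asks for a single predictor that is nearly as accurate on each group as the best hypothesis for that group.

The statistical cost of this guarantee is small. It grows with $\log|\mathcal G|$ or the VC dimension of $\mathcal G$, so there is enough data to protect exponentially many groups (Tosh and Hsu, 2022). The computational cost is much less well understood. A practitioner typically has a training routine for $\mathcal H$, which we model as an ERM oracle. Deng and Hsu (2024) showed that for hierarchical groups, one oracle call per group yields a simple predictor with a near-optimal rate. For general families that are too large to list, existing algorithms assume a stronger oracle, which searches over pairs $(g,h)\in\mathcal G\times\mathcal H$ (Globus-Harris et al., 2022; Deng et al., 2024; Okoroafor, 2026).

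This raises two questions. Is the joint oracle necessary? And what structure in $\mathcal G$ makes the ordinary oracle sufficient? Okoroafor (2026) proved that implementing the joint oracle from separate oracles for $\mathcal G$ and $\mathcal H$ is NP-hard. He observed that this does not rule out a learner that never solves the joint problem, and left open whether separate oracles can attain the optimal rate.

We answer both questions. Separate oracles can require exponentially many samples or calls, and we characterize the families for which the ordinary oracle suffices.

### 1.1 Summary of Results

Our main result (Theorem 4.1) is an equivalence that holds for every family of groups and every collection of distributions on the attributes defining them:

> Multi-group learning over $\mathcal G$ reduces in polynomial time to ERM over the benchmark class if and only if $\mathcal G$ is agnostically learnable in polynomial time from statistical queries and unlabeled examples.

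The reduction is not assumed to be a statistical query (SQ) algorithm. It sees individual examples, may invent points and labels, and receives exact minimizers. We show that an SQ learner for $\mathcal G$ can nevertheless be extracted from it. In the other direction, an SQ learner for $\mathcal G$ and any agnostic learner for $\mathcal H$ together give a multi-group learner with a deterministic output.

We then quantify the cost (Theorem 4.2). Let $D_\epsilon$ be the least dimension of a linear space that approximates every group to within $\epsilon$ in $L_1$, and let $\log_2|\mathcal H|\le d$. Once $d$ exceeds a polylogarithmic threshold, a learner with $n$ examples and $Q$ calls needs $nQ=\Omega(d\,D_{4\epsilon})$, whereas $\mathrm{poly}(D_{\epsilon/8},d,1/\epsilon)$ suffices. The lower bound allows unlimited computation on $\mathcal G$, so it covers learners with a separate oracle for $\mathcal G$. For some families it is linear in $|\mathcal G|$. A parallel result, with cones in place of linear spaces, characterizes learners that only reweight their training data.

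Finally, we study intersectional groups, meaning conjunctions of $m$ binary attributes (Theorem 5.1). Every learner with polynomial sample complexity makes $2^{\Omega(m)}$ calls. With more data the cost becomes subexponential. Reweighting learners face the trade-off $\log n\cdot\log Q=\tilde\Theta(m)$, and learners that may also change labels do strictly better.

### 1.2 Related Work

**Multi-group learning.** Blum and Lykouris (2020) studied the online problem, and Rothblum and Yona (2021) defined the batch problem. Tosh and Hsu (2022) obtained near-optimal rates and introduced the Prepend algorithm, also proposed by Globus-Harris et al. (2022). Later work improves rates or removes randomization (Ardeshir et al., 2026; Zhang et al., 2026; Noarov and Roth, 2026; Sun et al., 2026). With a joint oracle, Okoroafor (2026) attains sample complexity $\tilde O((\mathrm{VC}(\mathcal G)+\mathrm{VC}(\mathcal H))/\epsilon^2)$ using polynomially many calls.

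**Learning without a joint oracle.** The algorithms of Deng and Hsu (2024) and Acharya et al. (2024) enumerate the groups. Okoroafor (2026) uses $2k/\epsilon$ calls when each input lies in at most $k$ groups, which can be listed. For conjunctions, $k=2^m$. His hardness result and that of Ardeshir et al. (2026) concern particular optimization problems, whereas our bounds apply to all learners in the oracle model. Kearns et al. (2018) relate subgroup auditing to agnostic learning of $\mathcal G$. Hazan and Koren (2016) prove oracle lower bounds for adversarial online learning.

**Statistical queries.** The SQ model is due to Kearns (1998). Its connections to orthogonal families and $L_1$ approximation are well known (Blum et al., 1994; Kalai et al., 2008; Feldman, 2012; Dachman-Soled et al., 2015; Diakonikolas et al., 2021), and we use the same duality. Our algorithms are assembled from standard boosting techniques, credited below. The main new argument is the converse, which turns a learner with an exact ERM oracle into a collection of linear tests. Its last step is similar in spirit to deriving learners from refutation algorithms (Vadhan, 2017; Kothari and Livni, 2018).

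## 2 Problem Setup

### 2.1 Setting and notation

An input is a pair $x=(a,z)\in\mathcal X=\mathcal A\times\{0,1\}^d$. The *attributes* $a$ lie in a finite set $\mathcal A$ and determine group membership, and $z$ holds the remaining features. A group is a subset of $\mathcal A$, identified with its indicator. The benchmark class $\mathcal H$ consists of at most $2^d$ functions on $\mathcal X$. Thus $d$ bounds both the number of features and $\log_2|\mathcal H|$.

Examples $(x,y)$ are drawn from a distribution $\mathcal D$, and $\mu$ denotes the law of $a$. Unless stated otherwise, labels and hypotheses take values in $\{\pm1\}$ and $\ell$ is the zero-one loss. A randomized predictor is identified with its mean $f:\mathcal X\to[-1,1]$, so that $\ell(f(x),y)=(1-yf(x))/2$.

For functions on $\mathcal A$, write $\langle u,v\rangle=\mathbb E_\mu[uv]$ and $\|u\|_1=\mathbb E_\mu|u|$. For vectors, $u\cdot v$ and $\|v\|$ are the unweighted inner product and Euclidean norm. The map $\mathrm{clip}$ truncates to $[-1,1]$, and $t_+=\max\{t,0\}$.

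### 2.2 Background on multi-group learning with an oracle

The *multi-group excess error* of a predictor is
$$\mathrm{Err}(f)=\max_{g\in\mathcal G,\ h\in\mathcal H}\mathbb E\big[g(a)\big(\ell(f(x),y)-\ell(h(x),y)\big)\big].$$
A bound $\mathrm{Err}(f)\le\epsilon$ gives conditional excess error at most $\epsilon/\mu(g)$ on each group $g$.

An *ERM oracle* takes a finite list of labeled points with nonnegative weights and returns a hypothesis in $\mathcal H$ of minimum weighted loss. The learner accesses $\mathcal H$ only through this oracle. It may evaluate returned hypotheses anywhere and use them in its output, which makes no further calls.

**Definition 2.1.** Let $n,Q\ge1$ and $\epsilon\in(0,1)$. An *$(n,Q,\epsilon)$-learner* for $(\mathcal G,\mu,d)$ uses at most $n$ examples and $Q$ oracle calls, and outputs $f$ with $\mathrm{Err}(f)\le\epsilon$ with probability at least $2/3$. It must do so for every $\mathcal H$, every ERM oracle for $\mathcal H$, and every $\mathcal D$ with attribute marginal $\mu$. It is a *reweighting learner* if every call consists of training examples with their own labels.

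Such a learner may depend arbitrarily on $\mathcal G$ and $\mu$, so it has an ERM oracle for $\mathcal G$ for free. The MGL-Tree algorithm of Deng and Hsu (2024) is a reweighting learner.

### 2.3 Low-dimensional group structure

**Definition 2.2.** $D_\epsilon(\mathcal G,\mu)$ is the least dimension of a linear space $V\subseteq\mathbb R^{\mathcal A}$ such that every $g\in\mathcal G$ has some $p\in V$ with $\|g-p\|_1\le\epsilon$. Likewise, $D^+_\epsilon(\mathcal G,\mu)$ is the least number of nonnegative functions whose nonnegative combinations approximate every group in this sense.

Hierarchical families have $D^+_\epsilon=O(1/\epsilon)$, whatever their size or depth. To see this, order $\mathcal A$ so that every group is an interval, and cut the order into $O(1/\epsilon)$ pieces, each a single point or of mass at most $\epsilon/2$. If each input lies in at most $k$ groups, then at most $k/\epsilon$ groups have mass above $\epsilon$, so $D^+_\epsilon\le k/\epsilon$. Halfspaces under the uniform distribution on $\{0,1\}^m$ have neither property, yet they satisfy $D_\epsilon\le m^{O(1/\epsilon^4)}$ (Kalai et al., 2008).

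Our algorithms use a bounded form of approximation, and our lower bounds use its dual.

**Definition 2.3.** Functions $w_1,\dots,w_k:\mathcal A\to[-1,1]$ form an *$(\eta,B)$-dictionary* if every $g\in\mathcal G$ has coefficients with $\sum_j|c_j|\le B$ and $\|g-\sum_jc_jw_j\|_1\le\eta$. They form a *set dictionary* if, in addition, the $w_j$ are indicators and the coefficients can be taken nonnegative. A function $\psi:\mathcal A\to[-1,1]$ is a *$\gamma$-witness* if $\langle g,\psi\rangle\ge\gamma$ for some $g\in\mathcal G$.

## 3 Algorithms for low-dimensional groups

We give two algorithms that access $\mathcal G$ only through a dictionary. Both take a parameter $\tau\in(0,1/2)$. The proofs are in Appendix B.

### 3.1 Algorithm: Prepend on surrogate groups

The first algorithm runs Prepend on the sets of a set dictionary.

> **Algorithm 1.**
> 1. Draw one sample. For each $j$, let $h_j$ be the oracle's answer on the examples with $w_j(a)=1$. Set $f=h_1$.
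> 2. On a fresh sample, estimate each $\mathbb E[w_j(a)(\ell(f(x),y)-\ell(h_j(x),y))]$ to within $\tau$.
> 3. If the estimate for some $j$ exceeds $2\tau$, replace $f$ by $h_j$ on $\{w_j=1\}$ and return to step 2. Otherwise, output $f$.

**Theorem 3.1.** *Let $\ell$ be any loss with values in $[0,1]$. Given an $(\eta,B)$-set dictionary of size $k$, Algorithm 1 makes $k$ calls and uses $O(\tau^{-3}(d+\log(k/\tau)))$ examples. With probability at least $9/10$, it outputs a decision list with $\mathrm{Err}(f)\le\eta+4B\tau$.*

### 3.2 Algorithm: Boosting with a dictionary

Negative coefficients require two-sided guarantees, which we obtain by changing labels. The next algorithm is multiaccuracy boosting (Hébert-Johnson et al., 2018), with the relabeling of Kalai and Kanade (2009) and Feldman (2010). Its analysis follows the indistinguishability argument of Gopalan et al. (2023).

> **Algorithm 2.** Start with $p\equiv0$ and $W=\{\pm w_1,\dots,\pm w_k\}$.
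> 1. Let $f=\mathrm{sign}(p)$, with $\mathrm{sign}(0)=1$.
> 2. For each $w\in W$, give fresh examples random labels $\tilde y\in\{\pm1\}$ of conditional mean $w(a)(y-p(x))/2$. Call the oracle to obtain $h_w$ with excess error at most $\tau/4$ for these labels.
> 3. On a fresh sample, estimate $\mathbb E[\phi(x)(y-p(x))]$ to within $\tau$ for each $\phi\in\{wh_w,\ wf:w\in W\}$.
> 4. If the estimate for some $\phi$ exceeds $2\tau$, set $p\leftarrow\mathrm{clip}(p+\tau\phi)$ and return to step 1. Otherwise, output $f$.

**Theorem 3.2.** *Given an $(\eta,B)$-dictionary of size $k$, Algorithm 2 makes $O(k/\tau^2)$ calls and uses $\mathrm{poly}(k,d,1/\tau)$ examples, evaluations and other operations. With probability at least $9/10$, it outputs a deterministic predictor with $\mathrm{Err}(f)\le2\eta+4B\tau$. Any agnostic learner for $\mathcal H$, proper or not, can replace the oracle in step 2.*

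## 4 Characterizing the groups that reduce to ERM

### 4.1 Running time

Let $\mathcal G_m$ be a family of subsets of $\{0,1\}^m$, and let $\mathcal M_m$ be any set of distributions on $\{0,1\}^m$. Algorithms in this subsection must work for every unknown $\mu\in\mathcal M_m$. This covers both distribution-free and distribution-specific learning.

An *agnostic SQ learner* for $\mathcal G_m$ faces an arbitrary distribution of $(a,y)$ with marginal $\mu$. It may draw unlabeled examples from $\mu$. It may also submit circuits $\chi(a,y)\in[-1,1]$ and receive $\mathbb E\chi$ up to an adversarial additive error, bounded by its *tolerance*. With probability at least $2/3$, it must output a classifier, given as a circuit, whose error exceeds that of the best $2g-1$ by at most $\epsilon$. It runs in polynomial time if its time and inverse tolerance are $\mathrm{poly}(m,1/\epsilon)$.

**Theorem 4.1.** *For every sequence $(\mathcal G_m,\mathcal M_m)$, the following are equivalent.*

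*(a) There is a multi-group learner for $\mathcal G_m$ that uses an ERM oracle for the benchmark class and runs in time $\mathrm{poly}(m,d,1/\epsilon)$.*

*(b) $\mathcal G_m$ has a polynomial-time agnostic SQ learner.*

*(c) Circuits for an $(\epsilon,\mathrm{poly}(m,1/\epsilon))$-dictionary can be computed from unlabeled examples in time $\mathrm{poly}(m,1/\epsilon)$, with probability at least $9/10$.*

*More generally, an SQ learner whose time and inverse tolerance at accuracy $\epsilon/8$ are at most $T$ yields a multi-group learner with running time $\mathrm{poly}(T,m,d,1/\epsilon)$.*

### 4.2 Samples and oracle calls

When computation is free, the cost is governed by the dimensions of Definition 2.2.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds for all $\mathcal G$, $\mu$ and $\epsilon$. In (a) and (b), let $D\ge2$ be an integer and let $d\ge C\ln^3(2D/\epsilon)$.*

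*(a) Suppose $D_{4\epsilon}\ge D$, or more generally that there are $D$ pairwise orthogonal $4\epsilon$-witnesses. Then every $(n,Q,\epsilon)$-learner has $nQ\ge c\,dD$.*

*(b) If $D^+_{4\epsilon}\ge D$, then every reweighting $(n,Q,\epsilon)$-learner has $nQ\ge c\,d\sqrt D$.*

*(c) For every $d$, there is a learner with $n,Q\le\mathrm{poly}(D_{\epsilon/8},d,1/\epsilon)$. For any loss with values in $[0,1]$, there is a reweighting learner with $n,Q\le\mathrm{poly}(D^+_{\epsilon/8},d,1/\epsilon)$.*

The next corollary settles the question about separate oracles. Its second part shows that the optimal rate is lost even for a family whose own ERM problem is solvable in linear time.

**Corollary 4.3.** *Let $\epsilon=1/8$ and let $\mu$ be uniform.*

*(a) For the $2^m$ parity groups on $\{0,1\}^m$ and a suitable $d=\Theta(m^3)$, every learner has $nQ=\Omega(d\,2^m)$.*

*(b) For the family of all subsets of $[b]$ and $d=b^2$, every learner with $Q\le2^b$ has $n=\Omega(bd/\ln(8Q))$.*

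With a joint oracle and polynomially many calls, $\tilde O(d)$ examples suffice in both cases (Okoroafor, 2026). Part (a) is tight, because Algorithm 1 applied to $\mathcal G$ itself has $n=O(d)$ and $Q=|\mathcal G|$. At that sample size, training once per group is therefore optimal up to a constant factor.

### 4.3 From learners to linear tests

All of our converse results come from one lemma, proved in Appendix C.

**Lemma 4.4.** *There is an absolute constant $K_0$ with the following property. Let $K=\lfloor d/30\rfloor\ge K_0$, and suppose an $(n,Q,\epsilon)$-learner exists with $\max\{n,Q,1/\epsilon\}\le e^{K/200}$. Then a randomized procedure maps unlabeled points $a_1,\dots,a_n$ to vectors $v_1,\dots,v_Q\in[-1,1]^n$ with $\|v_t\|^2\le K$, such that for i.i.d. $a_i\sim\mu$ and every $4\epsilon$-witness $\psi$,*
$$\mathbb P\Big[\max_{t\le Q}\sum_{i=1}^nv_{t,i}\,\psi(a_i)>K/8\Big]\ge\frac25 .$$
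*The procedure only simulates the learner and does not depend on $\psi$. Its running time is polynomial in $n$, $Q$, $d$ and the learner's running time. For a reweighting learner, the vectors are nonnegative.*

The proof gives the learner random labels and a class of random decoy hypotheses. It then plants one more hypothesis, whose correlation with the label at attribute value $a$ is $\psi(a)$. The learner must find this hypothesis in order to compete with it. The decoys win every oracle call whose weights do not already correlate with $\psi$. Hence the calls made against the decoys alone must detect every witness. We design the decoys so that exact ERM over them is efficient, which makes the simulation efficient too.

For counting samples and calls, we use the following consequence.

**Lemma 4.5.** *Suppose an $(n,Q,\epsilon)$-learner exists. Let $\rho(t)=|t|$, or let $\rho(t)=t_+$ if it is a reweighting learner. Given $4\epsilon$-witnesses $\psi_1,\dots,\psi_M$, define*
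$$u_T=\frac1{|T|}\sum_{j\in T}\psi_j,\qquad \beta=\max_{T\subseteq[M],\ |T|\ge M/(4Q)}\mathbb E_\mu\,\rho(u_T)^2 .$$
*Then, for an absolute constant $C_1$,*
$$d\le C_1\big(n\beta+\ln^2(2n)\ln(2M)+\ln(2Q/\epsilon)\big).\tag{1}$$

## 5 Intersectional groups

A hierarchy protects the intersections that arise from one ordering of the attributes. Protecting all orderings leads to the family $\mathcal C_m$ of all conjunctions of literals on $\{0,1\}^m$.

**Theorem 5.1.** *The following hold for all sufficiently large $m$.*

*(a) Fix a constant $\kappa\ge1$, and let $d=m^3$ and $\epsilon=1/(4m)$. For some $\mu$, every learner for $\mathcal C_m$ with $n\le m^\kappa$ has $Q\ge\exp(16^{-\kappa}m/8)$.*

*(b) Let $d=m^3$ and $\epsilon=1/128$. If a reweighting $(n,Q,\epsilon)$-learner for $\mathcal C_m$ exists for every $\mu$, then $\ln(2n)\ln(2Q)\ge cm$, where $c>0$ is an absolute constant.*

*(c) For every integer $1\le r\le\sqrt m$ and every loss with values in $[0,1]$, there is a distribution-free reweighting learner with $n=m^{O(r)}\mathrm{poly}(d/\epsilon)$, $Q=(m/\epsilon)^{O(m/r)}$ and running time $\mathrm{poly}(n,Q)$.*

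*(d) There is a distribution-free learner with running time $2^{m^{1/3}\mathrm{polylog}(m/\epsilon)}\mathrm{poly}(d)$.*

By (a), exponentially many calls, as in the bounded-membership algorithm of Okoroafor (2026), are unavoidable at any polynomial sample size. By (b) and (c), the optimal value of $n+Q$ for reweighting learners is $2^{\tilde\Theta(\sqrt m)}$ at the parameters of (b). By (d), changing labels is strictly more powerful than reweighting.

Parts (b) and (c) adapt the arguments of Babai et al. (1986) for set disjointness under product distributions. Part (d) uses the SQ algorithm of Diakonikolas et al. (2025). The proofs are in Appendix F.

## 6 Conclusion

An ordinary ERM oracle supports efficient multi-group learning exactly when the groups are efficiently agnostically learnable from statistical queries. Hierarchies and bounded membership are two instances of the underlying structure, which is approximate low dimension. Our lower bounds concern learners that treat $\mathcal H$ as a black box, and they leave room for algorithms tailored to a particular class. Our upper bounds are polynomial but not sample-optimal. The exact exponents in Theorem 4.2 remain open.

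## A Technical Lemmas

Throughout this appendix, $\rho(t)$ is either $|t|$ or $t_+$, and $\psi$ ranges over $[-1,1]^{\mathcal A}$.

**Lemma A.1.** *Let $w_1,\dots,w_k$ be independent copies of a random function $w:\mathcal A\to[-1,1]$. For either choice of sign,*
$$\mathbb E\sup_\psi\ \pm\Big(\frac1k\sum_j\rho(\langle w_j,\psi\rangle)-\mathbb E\rho(\langle w,\psi\rangle)\Big)\le\frac2{\sqrt k}.$$

*Proof.* Let $\varepsilon_j$ be independent uniform signs. By symmetrization and the contraction inequality, the left side is at most $\frac2k\mathbb E\sup_\psi\langle\sum_j\varepsilon_jw_j,\psi\rangle=\frac2k\mathbb E\|\sum_j\varepsilon_jw_j\|_1\le2/\sqrt k$. ∎

**Lemma A.2.** *Suppose a random $w:\mathcal A\to[-1,1]$ satisfies $\mathbb E|\langle w,\psi\rangle|\ge\theta>0$ for every $\gamma$-witness $\psi$. Then $\lceil(40/\theta)^2\rceil$ independent copies of $w$ form a $(\gamma,2/\theta)$-dictionary with probability at least $9/10$.*

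*Proof.* The supremum in Lemma A.1 is nonnegative, since $\psi=0$ is allowed. By Markov's inequality, with probability at least $9/10$, every $\gamma$-witness has $\max_j|\langle w_j,\psi\rangle|\ge\theta/2$. With $B=2/\theta$, the minimax theorem gives
$$\min_{\sum_j|c_j|\le B}\Big\|g-\sum_jc_jw_j\Big\|_1=\max_\psi\Big(\langle g,\psi\rangle-B\max_j|\langle w_j,\psi\rangle|\Big).$$
The expression being maximized is at most $0$ if $\psi$ is a $\gamma$-witness, and less than $\gamma$ otherwise. ∎

The next lemma is a form of the tail lower bound of Montgomery-Smith (1990).

**Lemma A.3.** *Let $q\in\mathbb R^N$ and $u\in[-1,1]^N$, and let $\sigma$ be uniform on $\{\pm1\}^N$. Then $\mathbb P[q\cdot\sigma\ge q\cdot u]\ge e^{-4\|u\|^2}/144$.*

*Proof.* Obtain $u'$ from $u$ by replacing each entry with $|u_i|>1/2$ by $\mathrm{sign}(q_i)\in\{\pm1\}$. Then $q\cdot u'\ge q\cdot u$ and $\|u'\|^2\le4\|u\|^2$. Let $\mathbb P'$ be the product law on $\{\pm1\}^N$ with mean $u'$, and let $Z=q\cdot(\sigma-u')$.

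Under $\mathbb P'$, each $\sigma_i-u_i'$ either vanishes or has variance at least $3/4$ and magnitude at most $3/2$. Its fourth moment is therefore at most three times its squared variance, and so $\mathbb E'Z^4\le3(\mathbb E'Z^2)^2$. Hölder's inequality gives $(\mathbb E'|Z|)^2\ge\mathbb E'Z^2/3$. Since $\mathbb E'Z_+=\mathbb E'|Z|/2$, Cauchy–Schwarz gives $\mathbb P'[Z\ge0]\ge1/12$. This also holds when $Z$ vanishes almost surely.

The density of $\mathbb P'$ with respect to the uniform law has second moment $\prod_i(1+u_i'^2)\le e^{4\|u\|^2}$. By Cauchy–Schwarz again, $\mathbb P[Z\ge0]\ge e^{-4\|u\|^2}/144$. ∎

The last lemma applies the sparsification argument of Schapire et al. (1998) at several scales.

**Lemma A.4.** *Let $\psi_1,\dots,\psi_M:\mathcal A\to[-1,1]$, and let $a_1,\dots,a_n$ be i.i.d. from $\mu$. With probability at least $9/10$, every convex combination $u$ of the $\psi_j$ satisfies*
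$$\sum_i\rho(u(a_i))^2\le C_0\big(n\,\mathbb E_\mu\rho(u)^2+\ln^2(2n)\ln(2M)\big),$$
*where $C_0$ is an absolute constant.*

*Proof.* For $E\subseteq\mathcal A$, let $N(E)=\#\{i:a_i\in E\}$. Then $\mathbb Ee^{N(E)}\le e^{2n\mu(E)}$. Let $J=\lceil\log_2(2n)\rceil$, and for each scale $s\in\{2^{-1},\dots,2^{-J}\}$ let $k_s=\lceil32s^{-2}\ln(4n)\rceil$. By Markov's inequality and a union bound, with probability at least $9/10$,
$$N(\rho(\tilde u)>s/2)\le2n\,\mu(\rho(\tilde u)>s/2)+k_s\ln M+\ln(10J)\tag{2}$$
for every scale $s$ and every average $\tilde u$ of a $k_s$-tuple of the $\psi_j$.

Fix such a sample and a convex combination $u$. Draw the tuple i.i.d. from the mixing weights of $u$. By Hoeffding's inequality, at each point $a$ we have $|\tilde u(a)-u(a)|\ge s/4$ with probability at most $1/(2n)$. Averaging (2) over the tuple gives
$$\tfrac12N(\rho(u)>s)\le2n\,\mu(\rho(u)>s/4)+1+k_s\ln M+\ln(10J).$$
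For $t\in[0,1]$, we have $t^2\le4^{-J}+4\sum_ss^2\mathbf 1[t>s]$ and $\sum_ss^2\mathbf 1[t>s/4]\le22t^2$. Hence
$$\sum_i\rho(u(a_i))^2\le1+352\,n\,\mathbb E_\mu\rho(u)^2+8\sum_ss^2\big(1+k_s\ln M+\ln(10J)\big).$$
There are $J$ scales, and $s^2k_s\le32\ln(4n)+1$, which proves the claim. ∎

## B Proofs of Theorems 3.1 and 3.2

We stop the two algorithms after at most $1/\tau$ and $1/\tau^2$ updates, respectively. By Hoeffding's inequality and a union bound, the stated sample sizes make all estimates accurate with probability at least $9/10$. In Algorithm 1, this includes estimating $\mathbb E[w_j\,\ell(h(x),y)]$ to within $\tau/2$ for all $j$ and $h\in\mathcal H$ in step 1. In Algorithm 2, it includes the guarantee in step 2. We condition on this event.

**Theorem 3.1.** Each update lowers the overall risk by more than $\tau$, so the algorithm outputs $f$ within the update limit. At that point, each quantity estimated in step 2 is at most $3\tau$. Step 1 gives $\mathbb E[w_j(\ell(h_j(x),y)-\ell(h(x),y))]\le\tau$ for every $h\in\mathcal H$.

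Fix $h$, and let $\psi(a)=\mathbb E[\ell(f(x),y)-\ell(h(x),y)\mid a]\in[-1,1]$. Then $\langle w_j,\psi\rangle\le4\tau$ for all $j$. Since the coefficients are nonnegative, $\langle g,\psi\rangle\le\eta+4B\tau$ for every group $g$. ∎

**Theorem 3.2.** An update uses a function with $|\phi|\le1$ and $\mathbb E[\phi(y-p)]>\tau$. Clipping can only move $p$ closer to $y$, so $\mathbb E(y-p)^2$ falls by more than $2\tau^2-\tau^2$. This quantity starts at $1$, so the algorithm outputs $f$ within the update limit.

Step 2 guarantees $\mathbb E[wh_w(y-p)]\ge\mathbb E[wh(y-p)]-\tau$ for all $h\in\mathcal H$. This is the only property of $h_w$ that we use. At termination, therefore,
$$|\mathbb E[w_jh(y-p)]|\le4\tau,\qquad|\mathbb E[w_jf(y-p)]|\le3\tau$$
for all $j$ and $h\in\mathcal H$. Pointwise, $p(h-f)\le0$ and $|(y-p)(h-f)|\le4$. Thus the excess error for the pair $(g,h)$ is
$$\tfrac12\mathbb E[g\,y(h-f)]\le\tfrac12\mathbb E[g\,(y-p)(h-f)]\le\tfrac12(4\eta+7B\tau).\qquad∎$$

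## C Proofs of Lemmas 4.4 and 4.5

### C.1 Proof of Lemma 4.4

We take $K_0$ large enough for all the numerical inequalities below.

**Step 1: a benchmark for each call.** A call with points $x'_j$, labels $y'_j$ and weights $\lambda_j$ asks for a maximizer of $q\cdot h$, where $q\in\mathbb R^{\mathcal X}$ is given by $q(x)=\sum_{j:x'_j=x}\lambda_jy'_j$. We associate with $q$ a vector $\hat q\in[-1,1]^{\mathcal X}$ with the same support and signs, such that $\|\hat q\|^2\le K$ and, for every $h\in\{\pm1\}^{\mathcal X}$,
$$q\cdot h>q\cdot\hat q\quad\Longrightarrow\quad\hat q\cdot h>K/4.\tag{3}$$

If $q$ has at most $K$ nonzero entries, let $\hat q=\mathrm{sign}(q)$ on its support. The premise of (3) then never holds.

Otherwise, let $\hat q=\mathrm{clip}(q/\theta)$, where $\theta$ is the smallest number of the form $2^i$, $i\in\mathbb Z$, for which $\|\hat q\|^2\le K$. Halving $\theta$ at most doubles each entry, so $\|\hat q\|^2>K/4$. Wherever $q-\theta\hat q$ is nonzero, $\hat q$ equals its sign. Hence $(q-\theta\hat q)\cdot(h-\hat q)\le0$, that is,
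$$q\cdot h-q\cdot\hat q\le\theta\,(\hat q\cdot h-\|\hat q\|^2).$$
This gives (3).

**Step 2: the decoys.** Let $J=\lceil K/\ln K\rceil$ and $R=K^{17}$. A *block* consists of a uniformly random map $\pi:\mathcal X\to[J]$ and independent uniformly random functions $\sigma_1,\dots,\sigma_R:\mathcal X\to\{\pm1\}$. Its hypotheses are the at most $R^J$ functions that agree with one of the $\sigma_i$ on each bucket $\pi^{-1}(j)$. A block's *best response* to $q$ is computed bucket by bucket, with ties broken by the lowest index.

We claim that for fixed $q$, the best response scores at least $q\cdot\hat q$ with probability at least $1/2$. Let $L_j=\sum_{\pi(x)=j}\hat q(x)^2$. Then $\mathbb Ee^{L_j}\le\exp((e-1)K/J)\le K^2$. So, except with probability $J/K^2$, every $L_j$ is at most $4\ln K$. Given such a map $\pi$, Lemma A.3 shows that each $\sigma_i$ scores at least as well as $\hat q$ on bucket $j$ with probability at least $K^{-16}/144$. Some bucket has no such $\sigma_i$ with probability at most $Je^{-K/144}$. The claim follows.

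Let $\mathcal H_0$ be the union of $N=100Q^2$ independent blocks. The *null oracle* returns the best of their best responses, again breaking ties by index. It is an exact ERM oracle for $\mathcal H_0$. Since $\ln(R^J)\le17(K+\ln K)$ and $Q\le e^{K/200}$, we have $|\mathcal H_0|+1\le2^{30K}\le2^d$.

**Step 3: the procedure.** Given $a_1,\dots,a_n$, draw uniform features $z_i$, put $x_i=(a_i,z_i)$, and let $S=\{x_1,\dots,x_n\}$. Draw a uniformly random label function $y^\star:\mathcal X\to\{\pm1\}$. Run the learner on the examples $(x_i,y^\star(x_i))$ with the null oracle. Call this the *null run*.

Let $q_1,\dots,q_Q$ be its calls, padded with zeros if needed, and let $f_0$ be its output. Define
$$v_{t,i}=\hat q_t(x_i)\,y^\star(x_i)$$
if $i$ is the first occurrence of the point $x_i$, and $v_{t,i}=0$ otherwise. Then $\|v_t\|^2\le K$. For a reweighting learner, $q_t(x)y^\star(x)\ge0$, so $v_t\ge0$. All random functions can be sampled lazily at the points the learner uses, which gives the stated running time.

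**Step 4: the decoys meet every benchmark.** Let $E_1$ be the event that, for some $t$, the null oracle's answer scores less than $q_t\cdot\hat q_t$. The calls are adaptive, so Step 2 does not apply directly.

Fix the examples and the learner's coins. For each sequence of $t-1<Q$ block indices, imagine answering the first $t-1$ calls with the best responses of those blocks, in order. The resulting $t$-th call, if there is one, is independent of the remaining blocks, of which there are at least $N-Q$. All of them miss its benchmark with probability at most $2^{-(N-Q)}$. There are at most $N^Q$ such sequences, and each call of the null run arises from one of them. Hence
$$\mathbb P[E_1]\le N^Q2^{Q-N}\le1/20.$$

**Step 5: the planted hypothesis.** Fix a witness $\psi$ and a group $g$ with $\langle g,\psi\rangle\ge4\epsilon$. Independently of everything else, draw independent signs $\zeta(x)$ with $\mathbb E\zeta(a,z)=\psi(a)$. Let
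$$h^\star=y^\star\zeta,\qquad\mathcal H=\mathcal H_0\cup\{h^\star\}.$$
Let $\mathcal D$ draw $a\sim\mu$ and an independent uniform $z$, and set $y=y^\star(x)$. The *planted oracle* returns $h^\star$ if it strictly beats the null oracle's answer, and returns that answer otherwise. It is an ERM oracle for $\mathcal H$. So the *planted run*, which uses this oracle with the same examples and coins, fails with probability at most $1/3$.

Condition on the blocks, the labeled examples and the coins. These determine the null run. The values $h^\star(x)$ are conditionally independent, with mean $y^\star(x)\psi(a)$ for $x\in S$ and mean $0$ elsewhere. Thus $\hat q_t\cdot h^\star$ has conditional mean $\sum_iv_{t,i}\psi(a_i)$. Let $E_2$ be the event that it exceeds this mean by more than $K/8$ for some $t$. By Hoeffding's inequality,
$$\mathbb P[E_2]\le Qe^{-K/128}\le1/20.$$

Let $E_3$ be the event that $\mathrm{Err}(f_0)\le\epsilon$, measured against $\mathcal H$. Comparing $f_0$ with $h^\star$ on $g$ gives
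$$2\,\mathrm{Err}(f_0)\ge\mathbb E_{\mathcal D}[g\zeta]-\mathbb E_{\mathcal D}[g\,y^\star f_0].$$
Every point of $\mathcal X$ has mass at most $2^{-d}$. The first term has mean at least $4\epsilon$ and variance at most $2^{-d}$. In the second term, the points of $S$ contribute at most $n2^{-d}\le\epsilon/2$. The contribution of the other points has conditional mean $0$ and variance at most $2^{-d}$. By Chebyshev's inequality, except with probability $8\cdot2^{-d}/\epsilon^2\le1/10$, both fluctuations are at most $\epsilon/2$, and then $2\,\mathrm{Err}(f_0)\ge5\epsilon/2$. So $\mathbb P[E_3]\le1/10$.

**Step 6: conclusion.** Suppose that none of $E_1,E_2,E_3$ occurs and that $\sum_iv_{t,i}\psi(a_i)\le K/8$ for all $t$. Then $\hat q_t\cdot h^\star\le K/4$, so (3) gives $q_t\cdot h^\star\le q_t\cdot\hat q_t$. Thus $h^\star$ never strictly beats the null oracle's answer. By induction on $t$, the planted run coincides with the null run. It therefore outputs $f_0$ and fails. Consequently,
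$$\mathbb P\Big[\max_t\sum_iv_{t,i}\psi(a_i)\le K/8\Big]\le\frac13+\frac1{20}+\frac1{20}+\frac1{10}<\frac35.\qquad∎$$

### C.2 Proof of Lemma 4.5

If the numerical hypotheses of Lemma 4.4 fail, then $d=O(1+\ln\max\{n,Q,1/\epsilon\})$, and (1) holds for large $C_1$. Otherwise, apply that lemma. It suffices to rule out
$$K/64\ge C_0\big(n\beta+\ln^2(2n)\ln(2M)\big).$$
Assume this inequality, and consider a sample for which Lemma A.4 holds. For a fixed $t$, let $T=\{j:\sum_iv_{t,i}\psi_j(a_i)>K/8\}$. If $|T|\ge M/(4Q)$, then
$$K/8<\sum_iv_{t,i}u_T(a_i)\le\sqrt K\Big(\sum_i\rho(u_T(a_i))^2\Big)^{1/2}\le K/8,$$
which is impossible. When $\rho(t)=t_+$, the middle inequality uses $v_t\ge0$.

On such a sample, the $Q$ vectors together therefore detect fewer than a quarter of the witnesses. A uniformly random witness is detected with probability at most $1/10+1/4<2/5$, contradicting Lemma 4.4. ∎

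## D Proof of Theorem 4.1

**(c) implies (a).** Compute an $(\epsilon/4,B)$-dictionary with $B\ge1$, and run Algorithm 2 with $\tau=\epsilon/(8B)$. Both stages succeed with probability at least $4/5$.

**(c) implies (b).** Add the constant function $1$ to the dictionary. After increasing $B$ by one, it also approximates the complements of the groups. Run Algorithm 2 with no features $z$ and with the two constant classifiers as the benchmark class. Steps 2 and 3 can then be carried out by statistical queries of tolerance $\Omega(\tau)$. Choose the parameters so that the excess error on every group and every complement is at most $\epsilon/2$. Adding the guarantees for $g$ and its complement shows that the output is within $\epsilon$ of the error of $2g-1$.

**(b) implies (c).** We use the standard simulation on random labels (Blum et al., 1994; Bshouty and Feldman, 2002). Run the SQ learner at accuracy $\epsilon/2$. Say it makes at most $k$ queries of tolerance $\tau$, where we may assume $\tau\le\epsilon/2$. Write each query as
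$$\chi(a,y)=\chi_0(a)+y\chi_1(a),\qquad|\chi_0|,|\chi_1|\le1.$$
Answer it by estimating $\mathbb E_\mu\chi_0$ from fresh unlabeled examples. Use enough examples that, with probability at least $5/6$, all estimates are within $\tau/2$. Form a list of the functions $\chi_1$, the output $f$ and the constant $1$, padded with zeros to length $k+2$.

Fix $\psi$ and $g$ with $\langle g,\psi\rangle\ge\epsilon$, and consider labels with $\mathbb E[y\mid a]=\psi(a)$. Suppose the estimates are accurate and every listed function $w$ has $|\langle w,\psi\rangle|\le\tau/2$. Then all answers were valid for this distribution. Yet the excess error of $f$ is at least
$$\tfrac12\big(\langle2g-1,\psi\rangle-\langle f,\psi\rangle\big)\ge\epsilon-\tau/2>\epsilon/2.$$
This event has probability at most $1/3$. To see this, apply the learner's guarantee to the valid oracle that gives the simulated answer when it is within tolerance and the exact answer otherwise.

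With probability at least $1/2$, then, some listed function has $|\langle w,\psi\rangle|>\tau/2$. A uniformly random member of the list satisfies $\mathbb E|\langle w,\psi\rangle|\ge\tau/(4(k+2))$, and Lemma A.2 gives (c). All costs are polynomial in the SQ learner's time and inverse tolerance. Together with the first implication, this also proves the final assertion of the theorem.

**(a) implies (c).** Run the learner at accuracy $\epsilon/4$ with $d=\max\{m,\lceil4/\epsilon\rceil,d_0\}$. For some integer constant $\kappa$, its running time is at most $d^\kappa$, and we enforce this limit on all inputs. Take $n=Q=d^\kappa$. If the constant $d_0$ is large enough, Lemma 4.4 applies. Its procedure is the same for all $\mu\in\mathcal M_m$, because the learner is.

Let $v$ be one of the $Q$ output vectors, chosen uniformly. Fix an $\epsilon$-witness $\psi$, and set $Z=\sum_iv_i\psi(a_i)$ and $k=2\kappa+2$. Since $k$ is even,
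$$\mathbb EZ^k\ge\frac2{5Q}\Big(\frac K8\Big)^k=\Omega(d^{\kappa+2}).$$

Expand $Z^k$ as a sum over tuples $I=(i_1,\dots,i_k)\in[n]^k$. Consider first the tuples in which no index occurs exactly once, and group them by the partition they induce on $[k]$. There are at most $k^k$ partitions. Each has at most $k/2$ parts, all of size at least two. Since $|v_i|\le1$ and $\|v\|^2\le K$, these tuples contribute at most $k^kK^{k/2}=O(d^{\kappa+1})$ in absolute value. For large $d_0$, the remaining tuples therefore contribute at least $1$ to $\mathbb EZ^k$.

For each remaining tuple $I$, choose an index $i$ that occurs in it exactly once. Define $w_I(a)\in[-1,1]$ to be the value of $\prod_jv_{i_j}$ when the procedure is rerun with $a_i$ replaced by $a$, keeping the other points and the random tape fixed. This function is independent of $a_i$ and has a polynomial-size circuit. Integrating over $a_i$ first gives
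$$\Big|\mathbb E\prod_jv_{i_j}\psi(a_{i_j})\Big|=\Big|\mathbb E\Big[\langle w_I,\psi\rangle\prod_{j:\,i_j\ne i}\psi(a_{i_j})\Big]\Big|\le\mathbb E|\langle w_I,\psi\rangle|.$$

Now draw $I$ uniformly from $[n]^k$, and let $w=w_I$, or $w=0$ if no index occurs exactly once. The function $w$ can be sampled in polynomial time from unlabeled examples, and its law does not depend on $\psi$. We have shown that $\mathbb E|\langle w,\psi\rangle|\ge n^{-k}$ for every $\epsilon$-witness. Since $k$ is a constant, Lemma A.2 gives (c). ∎

## E Proofs of Theorem 4.2 and Corollary 4.3

We identify functions on $\mathcal A$ that agree on the support of $\mu$.

**Part (a).** Suppose $D_{4\epsilon}\ge D$. We construct orthogonal witnesses one at a time. Given $\psi_1,\dots,\psi_j$ with $j<D$, some group $g$ is at $L_1$ distance more than $4\epsilon$ from their span. By $L_1$–$L_\infty$ duality, some $\psi_{j+1}\in[-1,1]^{\mathcal A}$ is orthogonal to that span and has $\langle g,\psi_{j+1}\rangle>4\epsilon$.

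Apply Lemma 4.5 to $M=D$ orthogonal witnesses. Then $\mathbb Eu_T^2\le1/|T|$, so $\beta\le4Q/D$. Suppose $nQ<cdD$, where $c\le1$. Then $n\beta<4cd$ and $n,Q\le dD$. Let $\Lambda=\ln(2D/\epsilon)$, so that $\Lambda\le(d/C)^{1/3}$. The logarithmic terms in (1) sum to at most
$$(\ln d+\Lambda)^2\Lambda+\ln d+\Lambda,$$
which is at most $d/(4C_1)$ when $C$ is large. For small $c$, this contradicts (1).

**Part (b).** Let $M=D-1$. Consider the zero-sum game in which the maximizer picks $w\in[0,1]^{\mathcal A}$, the minimizer picks a $4\epsilon$-witness $\psi$, and the payoff is $\langle w,\psi\rangle_+$. Both strategy sets are nonempty and compact, and the payoff is continuous. So the game has a value $\theta$ and optimal mixed strategies.

Suppose $\theta>2/\sqrt M$. Applying Lemma A.1 to the maximizer's strategy gives $w_1,\dots,w_M\ge0$ such that every $4\epsilon$-witness has $\langle w_j,\psi\rangle>0$ for some $j$. By linear programming duality, every group $g$ then satisfies
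$$\min_{c_j\ge0}\Big\|g-\sum_jc_jw_j\Big\|_1=\max\big\{\langle g,\psi\rangle:\ |\psi|\le1,\ \langle w_j,\psi\rangle\le0\text{ for all }j\big\}<4\epsilon.$$
This contradicts $D^+_{4\epsilon}\ge D$. Hence $\theta\le2/\sqrt M$.

Applying Lemma A.1 to the minimizer's strategy now gives witnesses $\psi_1,\dots,\psi_M$ with $\frac1M\sum_j\langle w,\psi_j\rangle_+\le4/\sqrt M$ for all $w\in[0,1]^{\mathcal A}$. For $|T|\ge M/(4Q)$, take $w=\mathbf 1[u_T>0]$. Then
$$\mathbb E(u_T)_+^2\le\langle w,u_T\rangle\le16Q/\sqrt M\le23Q/\sqrt D.$$
If $nQ<cd\sqrt D$, then $n\beta<23cd$, and (1) is contradicted as in part (a).

**Part (c).** Let $\eta=\epsilon/8$ and $D=D_\eta$. If $D=0$, every group has mass at most $\eta$ and any predictor works. Otherwise, take an Auerbach basis $\phi_1,\dots,\phi_D$ of the approximating space. This is a basis with $\|\phi_j\|_1=1$ in which each coefficient of any element $p$ is at most $\|p\|_1$ in absolute value. The approximants of the groups have $\|p\|_1\le2$.

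By Markov's inequality, the set $E=\{\sum_j|\phi_j|\le D/\eta\}$ has mass at least $1-\eta$. So the functions $w_j=(\eta/D)\phi_j\mathbf 1_E$ form a $(2\eta,B)$-dictionary with $B=2D^2/\eta$. Apply Theorem 3.2 with $\tau=\epsilon/(8B)$.

For reweighting, let $D=D^+_\eta$, again assumed positive, and normalize the nonnegative generators to $\|\phi_j\|_1=1$. The coefficients of an approximant then sum to at most $2$. The same truncation gives $w_j\in[0,1]^{\mathcal A}$, error $2\eta$ and $B=2D/\eta$. Let $L=\lceil B/\eta\rceil$. Each $w_j$ is uniformly within $1/L$ of $\frac1L\sum_{l=1}^L\mathbf 1[w_j\ge l/L]$, so these $DL$ level sets form a $(3\eta,B)$-set dictionary. Apply Theorem 3.1 with $\tau=\epsilon/(8B)$. ∎

**Corollary 4.3.** For (a), the groups are the sets $\{\chi=1\}$, where $\chi$ ranges over the $2^m$ characters of $\{0,1\}^m$. The characters are orthogonal $1/2$-witnesses, so Theorem 4.2(a) applies.

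For (b), take as witnesses all $\xi\in\{\pm1\}^b$ with nonnegative sum. Each has inner product at least $1/2$ with the group $\{\xi=1\}$. A set $T$ in Lemma 4.5 has density at least $1/(8Q)$ in the cube. For uniform $\xi$, Jensen's inequality gives
$$\frac{e^{\|u_T\|^2}}{8Q}\le\mathbb Ee^{u_T\cdot\xi}\le e^{\|u_T\|^2/2}.$$
Thus $\beta\le2\ln(8Q)/b$. We may assume $n\le bd$. The logarithmic terms in (1) are then $O(b\ln^2b)=o(d)$, so $n\beta=\Omega(d)$. ∎

## F Proof of Theorem 5.1

**Part (a).** Let $k=\lfloor\log_2m\rfloor$ and $b=\lfloor m/k\rfloor$, so that $kb\ge m/2$. Divide $kb$ of the coordinates into $k$ segments of length $b$. Under $\mu$, each segment independently has a single $1$ in a uniform position, and all other coordinates are $0$. Let $i_j(a)\in[b]$ be that position in segment $j$.

For each $\xi\in\{\pm1\}^{k\times b}$ whose rows have nonnegative sums, define on the support of $\mu$
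$$\psi_\xi(a)=\prod_j\xi_{j,i_j(a)},\qquad g_\xi(a)=\prod_j\mathbf 1[\xi_{j,i_j(a)}=1].$$
The group $g_\xi$ agrees with the conjunction requiring a $0$ in every coordinate where $\xi=-1$. Moreover, $\langle g_\xi,\psi_\xi\rangle=\mu(g_\xi)\ge2^{-k}\ge4\epsilon$. These $\xi$ make up at least a $2^{-k}$ fraction of all sign matrices.

Let $\gamma_j=\xi_j\cdot\xi'_j/b$. Then $\langle\psi_\xi,\psi_{\xi'}\rangle=\prod_j\gamma_j\le(\frac1k\sum_j|\gamma_j|)^k$. For fixed $\xi$ and a uniform sign matrix $\xi'$, Hoeffding's inequality and a union bound over the signs of the $\gamma_j$ give
$$\mathbb P\Big[\tfrac1k\sum_j|\gamma_j|>t\Big]\le2^ke^{-kbt^2/2}.$$
A set $T$ in Lemma 4.5 has density at least $2^{-k}/(4Q)$ among all sign matrices. Since $\mathbb Eu_T^2$ is the average of $\langle\psi_\xi,\psi_{\xi'}\rangle$ over $T\times T$,
$$\beta\le t^k+4Q\cdot4^ke^{-mt^2/4}.$$

Take $t=4^{-\kappa}$, so that $t^k\le(m/2)^{-2\kappa}\le m^{-\kappa}$. If $Q\le e^{mt^2/8}$, then $n\beta\le2$ for large $m$. Since $M\le2^m$, inequality (1) gives $m^3=O(\kappa^2m\ln^2m)$, a contradiction.

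**Part (b).** Suppose $\ln(2n)\ln(2Q)<cm$. Let $s=\lceil100\ln(2Q)\rceil$ and $k=\lfloor m/(4s)\rfloor$. For small $c$, we have $k\ge72\ln(2n)$. Under $\mu$, let the coordinates be independent, each equal to $1$ with probability $1/s$.

For each $s$-element set $I\subseteq[m]$, let $g_I$ be the conjunction requiring zeros on $I$, and let $\psi_I=g_I-7/8$. Then
$$\langle g_I,\psi_I\rangle=(1-1/s)^s/8\ge1/32=4\epsilon.$$

Let $T$ contain at least a $1/(4Q)$ fraction of these sets. For fixed $U$ with $|U|\le m/4$, a uniform $s$-element set has $|I\cap U|\ge s/2$ with probability at most $e^{-s/8}$, by Hoeffding's inequality for sampling without replacement. For $I$ uniform in $T$, this probability is at most $4Qe^{-s/8}<1/10$.

Draw $I_1,\dots,I_k$ independently from $T$, draw $a\sim\mu$, and let $Y=\#\{j:g_{I_j}(a)=0\}$. Reveal each $I_j$ and the coordinates of $a$ in it, in turn. At most $m/4$ coordinates are ever revealed. Given the past, $I_j$ thus has at least $s/2$ new coordinates with probability at least $9/10$. So $g_{I_j}(a)=0$ with conditional probability at least $0.9(1-e^{-1/2})>1/3$. The Azuma–Hoeffding inequality gives $\mathbb P[Y<k/4]\le e^{-k/72}$.

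On the other hand, if $u_T(a)>0$, then $\mathbb E[Y\mid a]<k/8$, and Markov's inequality gives $\mathbb P[Y<k/4\mid a]\ge1/2$. Hence
$$\mathbb E(u_T)_+^2\le\mu(u_T>0)\le2e^{-k/72}\le1/n.$$
So $n\beta\le1$. Also, $M\le2^m$, and both $\ln(2n)$ and $\ln(2Q)$ are at most $cm/\ln2$. Inequality (1) now gives $m^3=O(c^2m^3+m)$, which is false for small $c$ and large $m$.

**Part (c).** Let $\mathcal L$ be the set of $2m$ literals, and let $F(a)\subseteq\mathcal L$ be the literals that are false at $a$. The conjunction of $I\subseteq\mathcal L$ is $g_I=\{a:F(a)\cap I=\emptyset\}$. For $I\subseteq U\subseteq\mathcal L$, define
$$E_{I,U}=\{a\in g_I:|F(a)\cap U|>r\}.$$
There are $9^m$ pairs $(I,U)$. With probability at least $9/10$, a sample of $n_0=O(m/\epsilon)$ attribute vectors meets every $E_{I,U}$ of mass above $\epsilon/2$. Assume that it does.

Consider all sets $U$ obtained from $\mathcal L$ by removing $F(a)$ for at most $2m/r$ sample points $a$. For each such $U$ and each $A\subseteq U$ with $|A|\le r$, put the cell $\{a:F(a)\cap U=A\}$ in the dictionary. There are at most
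$$(n_0+1)^{2m/r}(2m+1)^r=(m/\epsilon)^{O(m/r)}$$
cells, where we used $r\le m/r$.

Fix a conjunction $g_I$ and start with $U=\mathcal L$. While $\mu(E_{I,U})>\epsilon/2$, pick a sample point $a\in E_{I,U}$ and remove $F(a)$ from $U$. Each step preserves $I\subseteq U$ and removes more than $r$ literals, so there are at most $2m/r$ steps. For the final $U$, the cells with $A\cap I=\emptyset$ partition $g_I\setminus E_{I,U}$.

The cells therefore form an $(\epsilon/2,B)$-set dictionary with $B=(2m+1)^r$. Theorem 3.1 with $\tau=\epsilon/(8B)$ gives the claim, because its sample size is only logarithmic in the number of cells.

**Part (d).** Diakonikolas et al. (2025) give a distribution-free agnostic SQ learner for conjunctions with excess error $\epsilon$ whose running time, number of queries and inverse tolerance are $2^{m^{1/3}\mathrm{polylog}(m/\epsilon)}$. Apply the final assertion of Theorem 4.1. ∎
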